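\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\dR}{\mathrm{d}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\stp}[2]{\stackrel{\mathrm{(#1)}}{#2}}

\begin{document}
\title{Minimum Key Rates for Optimal Post-Encryption Compression
over Finite Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Santoso and Oohama repair one-time pads with correlated keys by
compressing the ciphertexts with affine encoders over finite fields. As a
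side effect, the receiver needs only a compressed version of each key. We
ask whether this effect requires algebraic structure, and how much of it
survives when the pad is addition in an arbitrary finite abelian group. We
assume that sources and keys are memoryless, each key is uniform, each
source has full support, and the total ciphertext rate has its optimal
value, the joint entropy of the sources.

We first prove an inverse theorem. In every reliable code, up to $o(n)$
bits, each encoder factors through a homomorphism whose value on the key
is known to the receiver. No bound on the receiver's key rate is assumed.
We then determine the exact region of key rates when the keys are
compressed separately, decoding must succeed under every key correlation,
and the ciphertext rates lie strictly below the key entropy bounds. The
region is given by a single-letter linear program. For one node and
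addition modulo $p^s$, the minimum key rate is
$\max_{0\le j<s}\frac{s}{s-j}H(X\mid X\bmod p^j)$, which determines a
corner point of the corresponding K\"orner--Marton problem. The proof
combines a Gaussian rotation argument with the polynomial Freiman--Ruzsa
theorem.
\end{abstract}

\section{Introduction}

\subsection*{Background}
Suppose that several nodes encrypt their sources with one-time pads,
$C_i=X_i+K_i$, and send the ciphertexts to a common sink. If the keys are
correlated, the ciphertexts can jointly leak information even though each
one is harmless. Santoso and Oohama \cite{SO18} showed that such a system
can be repaired from the outside. A device attached to each node applies
an affine map to the ciphertext, without seeing the source or the key. At
suitable rates the sink still decodes, and the leakage is exponentially
small.

Their scheme rests on the identity $\varphi(x+k)=\phi(x)+\varphi(k)$, where
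$\phi$ is the linear part of the affine map $\varphi$. One consequence is
that the sink needs only the compressed key, which is as short as the
compressed ciphertext. The private channels and the secure storage at the
sink are thus relieved along with the public channels.

\subsection*{Problem Framework: How Much of the Key Does the Sink Need?}
Two statements in \cite{SO18} deserve a closer look. The first is that the
algebraic structure of the encoders is essential, as in the work of
K\"orner and Marton \cite{KM79}. The second is that the alphabets can be
taken to be finite fields without loss of generality. In a system that is
already running, however, the pad is given. It may add bytes modulo $256$,
and a device that sees only ciphertexts cannot turn this operation into
bitwise addition. We therefore ask:

\textit{If the ciphertexts are compressed at the optimal rate, how much of
each key must the sink hold, and can an encoder without algebraic
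structure make it hold less?}

\subsection*{Search for Solution}
\noindent\textit{Unstructured binning:\ }
Random binning of the ciphertexts gives reliability and secrecy at the
optimal rate over any group (see Section \ref{sec:direct}). Structure is
therefore not needed for these two goals. The decoder, however, uses the
whole key.

\noindent\textit{Homomorphisms alone:\ }
A homomorphism compresses key and ciphertext equally. Over a group such as
$\Z_4$ it cannot always reach the source entropy, because sequences that
differ by an element of a subgroup collide too often.

\noindent\textit{Two stages:\ }
One can apply a homomorphism $\phi$ and then bin its output. This reaches
the optimal ciphertext rate, and the sink needs only the image of the key
under $\phi$. The issue is whether some other code needs less. There is
reason for doubt, since codes that are not group codes are known to
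improve on group codes for computing sums modulo $4$ \cite{HSP17}.

\subsection*{Fundamental Idea: From Typical Shifts to All Shifts}
At the optimal rate, a compressed ciphertext has no room for anything but
the source. The sink's key must then predict the encoder output $f(x+\bK)$
for typical source sequences $x$. These form an exponentially small set,
and $f$ is arbitrary. Our main step shows that, for a source with full
support, the same key also predicts $f(u+\bK)$ for a uniformly random $u$.

To prove this, we represent the source as quantized Gaussian noise and move
the centre of the noise along a quarter circle. At a well chosen noise
level, a step of angle $\omega$ changes the information in nearby samples
of $f$ by only $O(\omega^2)n$ bits. The whole trip therefore costs
$O(\omega)n$ bits. From this we obtain a partition of the key space that is
almost invariant under translation. The polynomial Freiman--Ruzsa theorem
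identifies it with a partition into cosets.

\subsection*{Proposed Solution: Optimality of Two-Stage Encoders}
Our results concern sources with full support and codes with the optimal
total ciphertext rate.
\begin{itemize}
\item Every reliable code is a two-stage code up to $o(n)$ bits
(Theorem \ref{th:inv} and Corollary \ref{cor:str}). In this sense
homomorphisms are essential: they are the only way to save key at the sink.
\item For separately compressed keys, a sink that must decode under every
key correlation, and rates in the key region of \cite{SO18}, we find the
exact region of key rates (Theorem \ref{th:reg}).
\item The choice of the pad matters. With addition modulo $256$, a source
whose entropy is barely above one bit can force the sink to hold all eight
bits of every key symbol. With addition modulo $4$, correlation between the
keys can increase the amount that the sink must hold. Neither effect occurs
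over a field.
\end{itemize}

\subsection*{Related Works}
Compression of encrypted data goes back to Johnson et al.\ \cite{JIPSR04}.
Its use against key correlation is due to Santoso and Oohama
\cite{SO18,SO19}, who later proved a converse under a related security
criterion \cite{OS21}. In these works the sink is given the entire keys.

With one node, our problem is to recover the difference of two sequences,
the ciphertext and the key, from separate descriptions. This is the
K\"orner--Marton problem \cite{KM79} over a group. Converse results for
computing functions of two sources include those of Han and Kobayashi
\cite{HK87} and, for binary sums, Nair and Wang \cite{NW20}. The rate
$\max_j\frac{s}{s-j}H(X\mid X\bmod p^j)$ is the group code rate of
Krithivasan and Pradhan \cite{KP11}. Sahebi and Pradhan \cite{SP13} studied
ensembles over all finite abelian groups. Como and Fagnani \cite{CF09}
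proved converse bounds within the class of group codes, and Heidari,
Shirani, and Pradhan \cite{HSP17} obtained better sum rates by leaving that
class. Our direct part is a routine combination of these ensembles with
binning and the privacy amplification estimate of Hayashi \cite{Hay11}. Our
contribution is the converse, which covers all encoders. We know of no
earlier determination of the corner point in Corollary \ref{cor:cyc}.

We use the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and
Tao \cite{GGMT24} as a black box. Interpolation along a Gaussian quarter
circle is an idea of Maurey and Pisier \cite{Pis86}, and Kindler and
O'Donnell \cite{KO12} used a stepwise form of it for noise sensitivity.
Theorem \ref{th:inv} is similar in spirit to results that replace streaming
algorithms by linear sketches \cite{LNW14,HLY19}. Those results concern
long sequences of updates, whereas our hypothesis concerns a single shift
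with a fixed product distribution.

\section{Preliminaries}
This section fixes the notation and describes the system before it is
repaired.

\noindent\textit{Sources and Keys:\ }
There are $L\ge1$ nodes; the case in \cite{SO18} is $L=2$. Node $i$ uses a
nontrivial finite abelian group $G_i$. The sources $X=(X_1,\dots,X_L)$ and
the keys $K=(K_1,\dots,K_L)$ take values in $G_1\times\dots\times G_L$ and
have distributions $P_X$ and $P_K$. Throughout the paper we assume that:
\begin{itemize}
\item $X$ and $K$ are independent;
\item each $K_i$ is uniform on $G_i$, while the keys may be correlated;
\item each marginal $P_{X_i}$ has full support on $G_i$. The joint
distribution $P_X$ may have zeros.
\end{itemize}

\noindent\textit{Sequences:\ }
The boldface symbols $\bX=(\bX_1,\dots,\bX_L)$ and
$\bK=(\bK_1,\dots,\bK_L)$ denote $n$ independent copies of $X$ and $K$.

\noindent\textit{Notations:\ }
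Logarithms are binary. For $A\subseteq\{1,\dots,L\}$ we write
$X_A=(X_i)_{i\in A}$. Given subgroups $\theta_i\le G_i$, we write
$[X_A]_\theta=(X_i+\theta_i)_{i\in A}$ for the tuple of cosets. On
sequences, $[\,\cdot\,]_\theta$ acts symbol by symbol. The subgroup
generated by the coordinates of a sequence $z$ is $\langle z\rangle$. We
often use the triangle inequality
\begin{equation}
H(Z\mid Z'')\le H(Z\mid Z')+H(Z'\mid Z'').
\label{eq:tri}
\end{equation}

\subsection{Basic System Description}
Node $i$ computes the ciphertext $\bC_i=\bX_i+\bK_i$, which is uniform on
$G_i^n$. It has a public channel to the sink. Information about $\bK_i$
reaches the sink over a private channel.

\subsection*{Eavesdropper Adversarial Model}
The eavesdropper knows the code and reads every public channel. It has no
access to the private channels.

\section{Post-Encryption Compression with Compressed Keys}
A code of length $n$ consists of arbitrary functions $f_i$, $g_i$, and
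$\psi$, used as follows.
\begin{enumerate}
\item \emph{Encoding of ciphertexts:} Node $i$ publishes
$\tC_i=f_i(\bC_i)$, which takes at most $M_i$ values.
\item \emph{Encoding of keys:} The sink receives $\tK_i=g_i(\bK_i)$, which
takes at most $M_i'$ values.
\item \emph{Decoding:} The sink outputs $\psi(\tC,\tK)$, where
$\tC=(\tC_i)_i$ and $\tK=(\tK_i)_i$.
\end{enumerate}

\subsection*{On Reliability}
Let $p_{\rm e}(Q)$ be the probability that $\psi(\tC,\tK)\ne\bX$ when the
key symbols are drawn independently from $Q$. In \cite{SO18} the error
probability does not depend on the key distribution, so an accidental
correlation cannot disturb decoding. To retain this feature, we put
$p_{\rm e}=\sup_Q p_{\rm e}(Q)$, where $Q$ ranges over the distributions
with uniform marginals.

\subsection*{On Security}
The leakage is $\Delta^{(n)}=I(\bX;\tC)$, evaluated under the actual key
distribution $P_K$.

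\subsection*{Reliable and Secure Framework}
\begin{definition}\label{def:ach}
Ciphertext rates $R=(R_i)_i$ and key rates $S=(S_i)_i$ are
\emph{achievable} if, for every $\gamma>0$, there is a sequence of codes
with $p_{\rm e}\to0$, $\Delta^{(n)}\to0$, and
\[
\limsup_{n\to\infty}\frac1n\log M_i\le R_i+\gamma,\qquad
\limsup_{n\to\infty}\frac1n\log M_i'\le S_i+\gamma
\qquad\text{for all }i.
\]
\end{definition}

Reliability forces $\sum_iR_i\ge H(X)$. We study the case of equality.

\section{Main Results}
Our first result describes the functions whose values on a noisy shift of
the key can be predicted from side information.

\begin{theorem}\label{th:inv}
Let $G$ be a finite abelian group and let $P$ be a distribution on $G$ with
full support. For every $\varepsilon>0$ there is
$\delta=\delta(G,P,\varepsilon)>0$ such that the following holds for all
$n$. Let $\bK$ be uniform on $G^n$, let $W$ be any finite random variable
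jointly distributed with $\bK$, and let $\bX\sim P^n$ be independent of
$(\bK,W)$. If a function $f$ on $G^n$ satisfies
\begin{equation}
H\bigl(f(\bX+\bK)\mid\bX,W\bigr)\le\delta n,
\label{eq:hyp}
\end{equation}
then there is a surjective homomorphism $\phi:G^n\to J$ with
\begin{equation}
H\bigl(f(\bK)\mid\phi(\bK)\bigr)\le\varepsilon n,\qquad
H\bigl(\phi(\bK)\mid W\bigr)\le\varepsilon n.
\label{eq:concl}
\end{equation}
\end{theorem}

Conversely, \eqref{eq:concl} implies
$H(f(u+\bK)\mid W)\le2\varepsilon n$ for every $u\in G^n$. Note that
$H(W)$ may be far larger than $H(f(\bK))$. The next corollary needs neither
secrecy nor separate compression of the keys.

\begin{corollary}\label{cor:str}
Fix a key distribution with uniform marginals. Consider a sequence of
encoders with $\sum_i\log M_i\le nH(X)+o(n)$, and let $\tK$ be any function
of $\bK$. If $\bX$ can be recovered from $(\tC,\tK)$ with vanishing error
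probability, then there are surjective homomorphisms
$\phi_i:G_i^n\to J_i$ such that
\[
H\bigl(\tC_i\mid\phi_i(\bC_i)\bigr)=o(n),\qquad
H\bigl(\phi_i(\bK_i)\mid\tK\bigr)=o(n)\qquad\text{for all }i.
\]
\end{corollary}

To state the rate region, we measure how much of a subgroup a homomorphism
can see. For a group $G$, let $\mathcal{D}(G)$ be the set of prime powers
$d>1$ that divide its exponent. For $\theta\le G$ and
$d\in\mathcal{D}(G)$, let $\theta^{[d]}$ be the subgroup of $\Z_d$
generated by the images $\chi(\theta)$, $\chi\in\Hom(G,\Z_d)$. For a
nonnegative vector $w=(w_d)_{d\in\mathcal{D}(G)}$, define
\[
r(\theta|w):=\sum_{d\in\mathcal{D}(G)}w_d\log|\theta^{[d]}|.
\]
The following facts are standard, and Appendix \ref{app:prop} proves them.

\begin{property}\label{pr:hom}
Let $m=(m_d)$ be a vector of nonnegative integers and let
$J=\bigoplus_{d\in\mathcal{D}(G)}\Z_d^{m_d}$.
\begin{itemize}
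\item[a)] We have $\log|J|=r(G|m)$. If $\theta\ne\{0\}$, then
$|\theta^{[d]}|\ge2$ for some $d$.
\item[b)] Every $\phi\in\Hom(G^n,J)$ satisfies
$\log|\phi(\theta^n)|\le r(\theta|m)$.
\item[c)] If $\phi$ is uniform on $\Hom(G^n,J)$, then
$\Pr[\phi(z)=0]=2^{-r(\langle z\rangle|m)}$ for every $z\in G^n$.
\end{itemize}
\end{property}

We also need the minimum sum rate face of the Slepian--Wolf region, and the
key region of \cite{SO18}:
\begin{align*}
\mathcal{R}_{\rm opt}&:=\Bigl\{R:\ \sum_{i=1}^LR_i=H(X),\ \
\sum_{i\in A}R_i\le H(X_A)\text{ for all }A\Bigr\},\\
\mathcal{R}_{\rm key}&:=\Bigl\{R:\ \sum_{i\in A}R_i<H(K_A)
\text{ for all }A\ne\emptyset\Bigr\}.
\end{align*}

\begin{theorem}\label{th:reg}
Let $R\in\mathcal{R}_{\rm opt}\cap\mathcal{R}_{\rm key}$. Then $(R,S)$ is
achievable if and only if there are nonnegative vectors $w_1,\dots,w_L$
such that
\begin{equation}
r(G_i|w_i)\le S_i\qquad\text{for all }i
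\label{eq:cost}
\end{equation}
and, for every $A\ne\emptyset$ and all subgroups $\theta_i\le G_i$,
$i\in A$,
\begin{equation}
\sum_{i\in A}r(\theta_i|w_i)
+\min\bigl\{H([X_A]_\theta),\,H([K_A]_\theta)\bigr\}
\ \ge\ \sum_{i\in A}R_i.
\label{eq:main}
\end{equation}
\end{theorem}

The proof gives somewhat more in both directions.
\begin{itemize}
\item In the direct part, $p_{\rm e}$ and $\Delta^{(n)}$ decay
exponentially for each $\gamma>0$ in Definition \ref{def:ach}.
\item The converse needs only $\Delta^{(n)}=o(n)$, together with
reliability under $P_K$ and under independent keys.
\item The source term in \eqref{eq:main} comes from reliability, and the
key term comes from secrecy.
\end{itemize}

For fields and for cyclic groups of prime power order, the vectors $w_i$
can be eliminated.

\begin{corollary}\label{cor:cyc}
Let $R\in\mathcal{R}_{\rm opt}\cap\mathcal{R}_{\rm key}$.
\begin{itemize}
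\item[a)] If each $G_i$ is the additive group of a finite field, then
$(R,S)$ is achievable if and only if $S_i\ge R_i$ for all $i$.
\item[b)] If each $G_i$ is $\Z_{p^s}$, then $(R,S)$ is achievable if and
only if, for every $A\ne\emptyset$ and all $j_i\in\{0,\dots,s\}$,
\[
\sum_{i\in A}\Bigl(1-\frac{j_i}{s}\Bigr)S_i
+\min\Bigl\{H\bigl((X_i\bmod p^{j_i})_{i\in A}\bigr),\,
H\bigl((K_i\bmod p^{j_i})_{i\in A}\bigr)\Bigr\}\ge\sum_{i\in A}R_i.
\]
\item[c)] For one node, $G_1=\Z_{p^s}$, and a nonuniform source with full
support, the minimum key rate at $R=H(X)$ is
\begin{equation}
S_{\min}=\max_{0\le j<s}\ \frac{s}{s-j}\,H(X\mid X\bmod p^j).
\label{eq:corner}
\end{equation}
\end{itemize}
\end{corollary}

With one node, secrecy is automatic and there is only one key distribution.
Hence $(H(X),S_{\min})$ is a corner point of the K\"orner--Marton region
for computing $\bC-\bK$, taken over all codes.

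\begin{example}[Bytes]
Let $G_1=\Z_{256}$ and $X=128V+Z$. Here $V$ is a fair bit, and $Z$ is an
independent nonuniform variable with full support on $\{0,\dots,127\}$. The
term $j=7$ in \eqref{eq:corner} equals $8$. Thus, at the optimal ciphertext
rate, the key cannot be compressed at all, although $H(X)=1+H(Z)$ can be
arbitrarily close to $1$. With bitwise addition the key rate $H(X)$ would
suffice.
\end{example}

\begin{example}[Correlated keys]
Let $G_1=G_2=\Z_4$ and $X_i=Z_i+2V_i$, where the four bits are independent,
$Z_i$ is fair, and $H(V_i)=h\in(0,1/2)$. Then $R_1=R_2=1+h$. For
independent keys the minimum of $S_1+S_2$ is $2+2h$. Now let $(K_1,K_2)$ be
uniform on the eight pairs of equal parity. The rates remain in
$\mathcal{R}_{\rm key}$, and part b) reduces to
\[
S_1,S_2\ge\max\{1+h,\,4h\},\qquad S_1+S_2\ge2+4h.
\]
The last bound comes from $j_1=j_2=1$, and the bound $4h$ from
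$\{j_1,j_2\}=\{1,2\}$. The minimum of $S_1+S_2$ rises to $2+4h$.
\end{example}

\begin{remark}
Theorem \ref{th:inv} fails without full support, even if the support
generates $G$. Take $G=\Z_5$ and $P$ uniform on $\{0,1\}$. Let $f$ record
which coordinates equal $0$, and let $W$ record which coordinates of $\bK$
equal $0$ and which equal $4$. The left side of \eqref{eq:hyp} is zero. For
$u=(2,\dots,2)$, however, $H(f(u+\bK)\mid W)$ is a positive constant times
$n$, which rules out \eqref{eq:concl} for small $\varepsilon$.
\end{remark}

\begin{remark}
We do not determine the key rates when $\sum_iR_i>H(X)$, or when the sink
may rely on one particular key correlation for decoding. Corollary
\ref{cor:str} does apply in the latter case. Our bound on $\delta$ in terms
of $\varepsilon$ is very weak, and we make no attempt to optimize it.
\end{remark}

\section{Proof of the Main Results}
The first subsection passes from typical shifts to uniform shifts (Lemma
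\ref{lem:rot}). The second combines this with the polynomial Freiman--Ruzsa
theorem to prove Theorem \ref{th:inv}. The third proves Corollary
\ref{cor:str} and the converse part of Theorem \ref{th:reg}, and the fourth
proves the direct part. Corollary \ref{cor:cyc} is derived in Appendix
\ref{app:cor}.

\subsection{Shifts of an Encoder and Their Entropies}
Fix $G,P,f,\bK,W$ as in Theorem \ref{th:inv}, with $|G|\ge2$. Put
\[
B:=n\log|G|,\qquad Y_u:=f(u+\bK)\quad(u\in G^n).
\]
For a list $\bu=(u_1,\dots,u_t)$ of shifts, write
$Y_{\bu}=(Y_{u_1},\dots,Y_{u_t})$. Shifts will be chosen at random, always
independently of $(\bK,W)$. In this subsection and the next, entropies of
the variables $Y_u$ are computed for fixed shifts, and $\E$ averages over
the shifts. The letter $U$ denotes a uniform shift.

Since $Y_{\bu}$ is a function of $\bK$, we have $H(Y_{\bu})\le B$ for every
list. Since $\bK$ is uniform, adding the same vector to all shifts does not
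change the distribution of $Y_{\bu}$.

\begin{lemma}\label{lem:samp}
Let $u_1,u_2,\dots$ be independent shifts with a common distribution, and
put $e_t:=\E H(Y_{u_{t+1}}\mid Y_{u_1},\dots,Y_{u_t})$. Then
$\sum_{t\ge0}e_t\le B$ and $e_t\le B/(t+1)$.
\end{lemma}

\begin{IEEEproof}
By the chain rule,
$e_0+\dots+e_t=\E H(Y_{u_1},\dots,Y_{u_{t+1}})\le B$. The sequence $e_t$ is
nonincreasing, because the shifts are exchangeable and conditioning reduces
entropy.
\end{IEEEproof}

\begin{lemma}\label{lem:rot}
For every $\varepsilon_1>0$ there is
$\delta_1=\delta_1(G,P,\varepsilon_1)>0$ such that
\[
\E H(Y_{\bX}\mid W)\le\delta_1B\quad\Longrightarrow\quad
\E H(Y_U\mid W)\le\varepsilon_1B.
\]
\end{lemma}

\begin{IEEEproof}
\underline{\it Gaussian Model:}\
Divide $\mathbb{R}$ into $|G|$ intervals of equal standard Gaussian measure
and label them by the elements of $G$. This defines $q:\mathbb{R}\to G$,
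which we apply to vectors coordinate by coordinate. For
$\xi\in\mathbb{R}^n$ and $0<\rho<1$, let $\mu_{\rho,\xi}$ be the
distribution of
\[
q\bigl(\rho\xi+\sqrt{1-\rho^2}\,\zeta\bigr),
\]
where $\zeta$ is a standard Gaussian vector. If $\xi$ and $\xi'$ are
standard Gaussian vectors with correlation $c$ in each coordinate, then
\begin{equation}
\E[\mu_{\rho,\xi'}\mid\xi]=\mu_{c\rho,\xi}.
\label{eq:semi}
\end{equation}
For independent scalar standard Gaussians $\xi$ and $\zeta$, define two
matrices indexed by $G$:
\[
\mathsf{T}_\rho(a,b):=
\Pr\bigl[q(\rho\xi+\sqrt{1-\rho^2}\,\zeta)=b\mid q(\xi)=a\bigr],
\qquad \mathsf{P}(a,b):=P(b-a).
\]
Both are doubly stochastic, and $\mathsf{T}_\rho$ tends to the identity as
$\rho\to1$. All entries of $\mathsf{P}$ are positive. Hence there is
$\rho_0\in(0,1)$, depending only on $(G,P)$, such that
\[
\mathsf{V}_\rho:=\mathsf{P}\,\mathsf{T}_\rho^{-1}
\]
exists and has positive entries for all $\rho\in[\rho_0,1)$. Its rows and
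columns sum to one, so it is also doubly stochastic. This is the only use
of full support.

\underline{\it Choice of the Noise Level:}\
Let $m$ be a large integer and put
\[
\omega:=\frac{\pi}{4m},\qquad c:=\cos\omega,\qquad
N:=\Bigl\lfloor\frac{m^2}{2}\ln\frac1{\rho_0}\Bigr\rfloor\ge1.
\]
For $0\le j\le N$, put $\rho_j:=\rho_0c^{-j}$ and $t_j:=N^{N-j}$. Since
$-\ln\cos\omega\le\omega^2\le m^{-2}$, we have
$\rho_0\le\rho_j\le\sqrt{\rho_0}<1$.

Let $\Sigma_j(\xi)$ denote $Y_{\bu}$, where $\bu$ is a list of $t_j$
independent draws from $\mu_{\rho_j,\xi}$. Different lists are drawn
independently given the Gaussian vectors. For a standard Gaussian $\xi$,
put $h_j:=\E H(\Sigma_j(\xi))$. All $h_j$ lie in $[0,B]$, so some $j<N$
satisfies
\begin{equation}
h_j-h_{j+1}\le B/N.
\label{eq:pigeon}
\end{equation}
Fix such a $j$.

Let $\xi$ and $\xi'$ have correlation $c$, and condition on $\xi$. By
\eqref{eq:semi}, each single shift in the list for $\Sigma_{j+1}(\xi')$ has
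distribution $\mu_{c\rho_{j+1},\xi}=\mu_{\rho_j,\xi}$. It is also
independent of the list for $\Sigma_j(\xi)$. Applying Lemma \ref{lem:samp}
to each of these $t_{j+1}$ shifts and using subadditivity, we get
\begin{equation}
\E H\bigl(\Sigma_{j+1}(\xi')\mid\Sigma_j(\xi)\bigr)
\le\frac{t_{j+1}B}{t_j}=\frac BN.
\label{eq:fwd}
\end{equation}
The chain rule and \eqref{eq:pigeon} then give a bound in the opposite
direction:
\begin{equation}
\E H\bigl(\Sigma_j(\xi)\mid\Sigma_{j+1}(\xi')\bigr)
=\E H\bigl(\Sigma_{j+1}(\xi')\mid\Sigma_j(\xi)\bigr)+h_j-h_{j+1}
\le\frac{2B}N.
\label{eq:bwd}
\end{equation}

\underline{\it Rotation:}\
Take independent standard Gaussian vectors $\xi$ and $\xi^*$, and put
\[
\xi_l:=\xi\cos(l\omega)+\xi^*\sin(l\omega),\qquad l=0,\dots,2m.
\]
Each $\xi_l$ is standard Gaussian, consecutive vectors have correlation
$c$, and the endpoints are $\xi$ and $\xi^*$. Let $Z_l$ be
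$\Sigma_j(\xi_l)$ for even $l$ and $\Sigma_{j+1}(\xi_l)$ for odd $l$. By
\eqref{eq:tri}, \eqref{eq:fwd}, and \eqref{eq:bwd},
\[
\E H(Z_{2m}\mid Z_0)\le\sum_{l=0}^{2m-1}\E H(Z_{l+1}\mid Z_l)
\le\frac{3mB}{N}.
\]
Let $\bu$ be the list for $Z_0$, and let $U$ be the first shift in the list
for $Z_{2m}$. Then $U$ is uniform and independent of $(\xi,\bu)$, and
\begin{equation}
\E H(Y_U\mid Y_{\bu})\le\frac{3mB}{N}.
\label{eq:far}
\end{equation}

\underline{\it Return to the Source:}\
We may generate $\xi$ as follows. Draw $v$ uniformly from $G^n$. Pass each
coordinate of $v$ through $\mathsf{V}_{\rho_j}$ to obtain $a\in G^n$. Then
draw $\xi$ from the standard Gaussian distribution conditioned on
$q(\xi)=a$. Since $\mathsf{V}_{\rho_j}$ is doubly stochastic, $a$ is
uniform and $\xi$ is standard Gaussian.

Because $\mathsf{V}_{\rho_j}\mathsf{T}_{\rho_j}=\mathsf{P}$, every entry
$u$ of $\bu$ satisfies $u-v\sim P^n$. The shift $U-v$ is uniform. Writing
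$\bu-v$ for the translated list, we obtain
\begin{align*}
\E H(Y_{U-v}\mid W)
&\stp{a}{\le}\E H(Y_{U-v}\mid Y_{\bu-v})+\E H(Y_{\bu-v}\mid W)\\
&\stp{b}{\le}\E H(Y_U\mid Y_{\bu})+t_j\,\E H(Y_{\bX}\mid W)
\stp{c}{\le}\Bigl(\frac{3m}{N}+N^N\delta_1\Bigr)B.
\end{align*}
Step (a) is \eqref{eq:tri}. Step (b) uses translation invariance in the
first term and subadditivity in the second. Step (c) uses \eqref{eq:far}
and the hypothesis. Since $N$ grows like $m^2$, we can choose $m$ with
$3m/N\le\varepsilon_1/2$ and then put $\delta_1=\varepsilon_1N^{-N}/2$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:inv}}
For random variables $Z$ and $Z'$ in an abelian group, the entropic Ruzsa
distance is
\[
\dR[Z;Z']:=H(Z-Z')-\tfrac12H(Z)-\tfrac12H(Z'),
\]
computed with independent copies. It is symmetric and nonnegative, and it
satisfies the triangle inequality \cite[Appendix A]{GGMT24}. Let
$U_\Lambda$ be uniform on a subgroup $\Lambda$. We use the following
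result.

\begin{lemma}[{\cite[Theorem 1.3]{GGMT24}}]\label{lem:pfr}
There is an absolute constant $c_0$ with the following property. Let
$\Gamma$ be a finite abelian group with $\nu\Gamma=\{0\}$, and let $Z,Z'$
be $\Gamma$-valued. Then some subgroup $\Lambda\le\Gamma$ satisfies
$\dR[Z;U_\Lambda]\le c_0\nu^3\,\dR[Z;Z']$.
\end{lemma}

For $\Gamma=G^n$ we can take $\nu=|G|$. Thus $\kappa:=c_0|G|^3$ does not
depend on $n$.

\begin{IEEEproof}[Proof of Theorem \ref{th:inv}]
Let $T\ge1$ and $\varepsilon_1>0$ be parameters to be chosen at the end,
and put $\delta=\delta_1\log|G|$. By \eqref{eq:hyp} and Lemma
\ref{lem:rot}, $\E H(Y_U\mid W)\le\varepsilon_1B$.

\underline{\it An Almost Invariant Function:}\
Apply Lemma \ref{lem:samp} to uniform shifts, and put
$\sigma_T=\sum_{t=1}^T1/t$. Since $\sum_te_t\le B$, some
$t\in\{1,\dots,T\}$ satisfies $te_t\le B/\sigma_T$. For a list $\bu$ of $t$
shifts, define
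\[
\beta(\bu):=\E_UH(Y_U\mid Y_{\bu}),\qquad
\lambda(\bu):=H(Y_{\bu}\mid W).
\]
Over a uniformly random list, $\beta$ has mean $e_t$ and $\lambda$ has mean
at most $t\varepsilon_1B$. We can therefore fix a list with
\begin{equation}
t\beta+\lambda\le\varepsilon_2B,\qquad
\varepsilon_2:=1/\sigma_T+T\varepsilon_1.
\label{eq:list}
\end{equation}
Define $F(k):=(f(u_1+k),\dots,f(u_t+k))$, so that $F(\bK)=Y_{\bu}$. Each of
the shifts $U+u_1,\dots,U+u_t$ is uniform. Hence
\begin{equation}
\alpha:=H\bigl(F(U+\bK)\mid F(\bK),U\bigr)\le t\beta\le\varepsilon_2B.
\label{eq:alpha}
\end{equation}

\underline{\it From Cells to Cosets:}\
Put $\bK'=U+\bK$, which is uniform and independent of $\bK$. Abbreviate
$F=F(\bK)$ and $F'=F(\bK')$. By the chain rule,
\[
H(\bK'-\bK\mid F,F')=H(U\mid F)+H(F'\mid F,U)-H(F'\mid F)
=B+\alpha-H(F)=H(\bK\mid F)+\alpha.
\]
Let $Z_a$ have the distribution of $\bK$ given $F=a$, and let
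$p(a)=\Pr[F=a]$. The last identity says that
\[
\sum_{a,a'}p(a)p(a')\,\dR[Z_a;Z_{a'}]=\alpha.
\]
Choose $a_0$ with $\sum_ap(a)\,\dR[Z_a;Z_{a_0}]\le\alpha$, and then $a_1$
with $\dR[Z_{a_1};Z_{a_0}]\le\alpha$. Lemma \ref{lem:pfr} gives a subgroup
$\Lambda\le G^n$ with $\dR[Z_{a_0};U_\Lambda]\le\kappa\alpha$. Let $\phi$
be the quotient map onto $J=G^n/\Lambda$. Then
\begin{align*}
(\kappa+1)\alpha&\stp{a}{\ge}\sum_ap(a)\,\dR[Z_a;U_\Lambda]
\stp{b}{=}H(\phi(\bK)\mid F)+\tfrac12\log|\Lambda|-\tfrac12H(\bK\mid F)\\
&\stp{c}{=}\tfrac12H(\phi(\bK)\mid F)+\tfrac12H(F\mid\phi(\bK)).
\end{align*}
Step (a) is the triangle inequality for $\dR$. Step (b) uses
$H(Z_a-U_\Lambda)=H(\phi(Z_a))+\log|\Lambda|$. Step (c) uses
$\log|\Lambda|=B-H(\phi(\bK))$ and $H(\bK\mid F)=B-H(F)$. Both conditional
entropies in the last line are therefore at most
$2(\kappa+1)\varepsilon_2B$.

\underline{\it Conclusion:}\
By \eqref{eq:tri} and \eqref{eq:list},
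\[
H(\phi(\bK)\mid W)\le H(\phi(\bK)\mid F)+\lambda
\le(2\kappa+3)\varepsilon_2B.
\]
For fixed $u$, the variables $\phi(\bK)$ and $\phi(u+\bK)$ determine each
other, and $u+\bK$ is uniform. Thus
$H(Y_u\mid\phi(\bK))=H(f(\bK)\mid\phi(\bK))$ for every $u$. Averaging over
$u$ gives
\[
H(f(\bK)\mid\phi(\bK))\le\beta+H(F\mid\phi(\bK))
\le(2\kappa+3)\varepsilon_2B.
\]
Finally, choose $T$ large and then $\varepsilon_1$ small, so that
$(2\kappa+3)\varepsilon_2\log|G|\le\varepsilon$. Neither choice depends on
$n$, $f$, or $W$.
\end{IEEEproof}

\subsection{Lower Bounds on the Key Rates}
\begin{IEEEproof}[Proof of Corollary \ref{cor:str}]
Since $\bX$ is independent of $\tK$, Fano's inequality gives
$I(\bX;\tC\mid\tK)\ge nH(X)-o(n)$. Hence
\[
H(\tC_i\mid\bX_i,\tK)\stp{a}{=}H(\tC_i\mid\bX,\tK)
\le H(\tC\mid\tK)-I(\bX;\tC\mid\tK)\stp{b}{\le}o(n).
\]
Step (a) holds because $\tC_i$ is a function of $(\bX_i,\bK_i)$ and $\bX$
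is independent of $\bK$. Step (b) uses the bound on $\sum_i\log M_i$. Now
apply Theorem \ref{th:inv} to $f_i$, with $P=P_{X_i}$ and $W=\tK$, letting
$\varepsilon$ tend to zero slowly. In the first bound of \eqref{eq:concl}
we may replace $\bK_i$ by $\bC_i$, since both are uniform.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse part of Theorem \ref{th:reg}]
Suppose that $(R,S)$ is achievable. Letting $\gamma$ tend to zero slowly,
we obtain codes of increasing length with $p_{\rm e}\to0$,
$\Delta^{(n)}=o(n)$, and
\[
\log M_i\le nR_i+o(n),\qquad\log M_i'\le nS_i+o(n).
\]

Apply Corollary \ref{cor:str} with independent keys. In that case
$H(\phi_i(\bK_i)\mid\tK)=H(\phi_i(\bK_i)\mid\tK_i)$, so
\[
\log|J_i|=H(\phi_i(\bK_i))\le H(\tK_i)+o(n)\le nS_i+o(n).
\]
As a quotient of $G_i^n$, the group $J_i$ is isomorphic to
$\bigoplus_{d\in\mathcal{D}(G_i)}\Z_d^{m_{i,d}}$ for some integers
$m_{i,d}$. The ratios $m_{i,d}/n$ are bounded. We pass to a subsequence on
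which they converge, and call the limits $w_{i,d}$. Property \ref{pr:hom}
a) gives \eqref{eq:cost}. By \eqref{eq:tri} and Property \ref{pr:hom} b),
every subgroup $\theta_i$ satisfies
\begin{equation}
H\bigl(\tC_i\mid[\bC_i]_{\theta}\bigr)
\le H\bigl(\tC_i\mid\phi_i(\bC_i)\bigr)+\log|\phi_i(\theta_i^n)|
\le n\,r(\theta_i|w_i)+o(n).
\label{eq:coset}
\end{equation}
This bound involves only the uniform variable $\bC_i$, so it also holds
under $P_K$.

From now on the keys follow $P_K$. Reliability and secrecy give
\[
H(\tC\mid\bK)\ge I(\bX;\tC\mid\bK)\ge nH(X)-o(n),\qquad
H(\tC\mid\bX)=H(\tC)-\Delta^{(n)}\ge nH(X)-o(n).
\]
We have $H(\tC_i)\le nR_i+o(n)$ and $\sum_iR_i=H(X)$. Removing the nodes
outside $A$ therefore leaves
\begin{equation}
\min\bigl\{H(\tC_A\mid\bK),\,H(\tC_A\mid\bX)\bigr\}
\ge n\sum_{i\in A}R_i-o(n).
\label{eq:low}
\end{equation}
On the other hand, $[\bC_A]_\theta=[\bX_A]_\theta+[\bK_A]_\theta$. By
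\eqref{eq:tri},
\begin{align*}
H(\tC_A\mid\bK)&\le nH([X_A]_\theta)
+\sum_{i\in A}H\bigl(\tC_i\mid[\bC_i]_\theta\bigr),\\
H(\tC_A\mid\bX)&\le nH([K_A]_\theta)
+\sum_{i\in A}H\bigl(\tC_i\mid[\bC_i]_\theta\bigr).
\end{align*}
Combining these bounds with \eqref{eq:coset} and \eqref{eq:low} proves
\eqref{eq:main}.
\end{IEEEproof}

\subsection{Random Coding Arguments}\label{sec:direct}
We now prove the direct part of Theorem \ref{th:reg}. Let $w_1,\dots,w_L$
satisfy \eqref{eq:cost} and \eqref{eq:main}. Put $\bar R_i=R_i+\gamma$,
where $\gamma>0$ is small enough that $\bar R\in\mathcal{R}_{\rm key}$. Put
$\bar w_{i,d}=w_{i,d}+(L+1)\gamma$ and
$\bar r_i(\theta_i)=r(\theta_i|\bar w_i)$. By Property \ref{pr:hom} a),
\begin{equation}
\bar r_i(\theta_i)\ge r(\theta_i|w_i)+(L+1)\gamma
\qquad\text{if }\theta_i\ne\{0\}.
\label{eq:slack}
\end{equation}

\noindent\underline{\it Random Construction of Encoders:}\
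Let $M_i=\lceil2^{n\bar R_i}\rceil$ and
$J_i=\bigoplus_d\Z_d^{\lceil n\bar w_{i,d}\rceil}$. Choose a homomorphism
$\phi_i:G_i^n\to J_i$ and a function $b_i:J_i\to\{1,\dots,M_i\}$, all
uniformly and independently. Set
\[
f_i=b_i\circ\phi_i,\qquad g_i=\phi_i.
\]
The key rates are at most $S_i+O(\gamma)+o(1)$. This suffices, since
$\gamma$ is arbitrarily small. By Property \ref{pr:hom} c), all
$z,z'\in G_i^n$ satisfy
\begin{equation}
\Pr[f_i(z)=f_i(z')]\le2^{-n\bar r_i(\langle z-z'\rangle)}+1/M_i.
\label{eq:coll}
\end{equation}
This is the only property of the ensemble that we use. It also holds when
$\phi_i$ is the identity, which covers unstructured binning with
uncompressed keys.

\noindent\underline{\it Decoder:}\
Let $\mathcal{T}$ be the set of source sequences $x$ such that, for every
tuple of subgroups $\theta=(\theta_1,\dots,\theta_L)$,
\[
\Bigl|-\frac1n\log\Pr\bigl[[\bX]_\theta=[x]_\theta\bigr]
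-H([X]_\theta)\Bigr|\le\frac\gamma4.
\]
The probability that $\bX\notin\mathcal{T}$ is exponentially small. The
sink looks for a unique $\hat x\in\mathcal{T}$ with
$b_i(\phi_i(\hat x_i)+\tK_i)=\tC_i$ for all $i$.

\noindent\underline{\it Error Probability Bound:}\
Fix a key $k$ and a sequence $x\in\mathcal{T}$. At most
$2^{n(H(X)-H([X]_\theta)+\gamma/2)}$ members $\hat x$ of $\mathcal{T}$
satisfy $[\hat x]_\theta=[x]_\theta$. We group the competitors
$\hat x\ne x$ according to the subgroups
$\theta_i=\langle\hat x_i-x_i\rangle$. By \eqref{eq:coll}, the probability
over the code that some competitor passes the test is at most
\[
\sum_{\theta\ne0}2^{n(H(X)-H([X]_\theta)+\gamma/2)}
\prod_{i=1}^L\bigl(2^{-n\bar r_i(\theta_i)}+2^{-n\bar R_i}\bigr).
\]
The terms in the expansion of the product are indexed by subsets $A$. Their
exponents satisfy
\begin{align*}
\sum_{i\in A}\bar r_i(\theta_i)+\sum_{i\notin A}\bar R_i
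&\stp{a}{\ge}\gamma+\sum_{i\in A}r(\theta_i|w_i)+\sum_{i\notin A}R_i\\
&\stp{b}{\ge}\gamma+H(X)-H([X_A]_\theta)\ge\gamma+H(X)-H([X]_\theta).
\end{align*}
For step (a), either some node lies outside $A$, or \eqref{eq:slack}
applies to a node in $A$. Step (b) uses \eqref{eq:main} and
$\sum_iR_i=H(X)$. The sum is therefore $O(2^{-n\gamma/2})$, uniformly in
$k$ and $x$.

For each joint type $\tau$ of the keys, let $\bar p_\tau$ be the error
probability averaged over that type class. Every memoryless key
distribution is uniform on each type class, so
$p_{\rm e}\le\sum_\tau\bar p_\tau$. There are polynomially many types.
Hence the ensemble mean of $p_{\rm e}$ is exponentially small.

\noindent\underline{\it Leakage Bound:}\
Put $M=\prod_iM_i$, so that $\Delta^{(n)}\le\log M-H(\tC\mid\bX)$. Let
$\bK'$ be an independent copy of $\bK$. For a fixed code and a fixed $x$,
\[
\log M-H(\tC\mid\bX=x)=\E_{\bK}\log\Bigl(M\,
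\Pr_{\bK'}\bigl[f_i(x_i+\bK_i')=f_i(x_i+\bK_i)\text{ for all }i\bigr]\Bigr).
\]
Average over the code and move this average inside the logarithm by
Jensen's inequality. Then apply \eqref{eq:coll} and expand the product over
the nodes. This gives
\[
\E\Delta^{(n)}\le\E_{\bK}\log\Bigl(1+\sum_{A\ne\emptyset}
\sum_{(\theta_i)_{i\in A}}
\Pr_{\bK'}\bigl[[\bK_A']_\theta=[\bK_A]_\theta\bigr]
\prod_{i\in A}M_i2^{-n\bar r_i(\theta_i)}\Bigr).
\]
For $0<\eta\le1$ and nonnegative numbers $a_l$, we have
$\log(1+\sum_la_l)\le\eta^{-1}(\log{\rm e})\sum_la_l^{\eta}$. Also,
$M_i\le2\cdot2^{n\bar R_i}$. Writing $H_{1+\eta}$ for the R\'enyi entropy of
order $1+\eta$, we obtain
\[
\E\Delta^{(n)}\le\frac{2^L\log{\rm e}}{\eta}
\sum_{A\ne\emptyset}\sum_{(\theta_i)_{i\in A}}
2^{-\eta n\left[H_{1+\eta}([K_A]_\theta)
+\sum_{i\in A}(\bar r_i(\theta_i)-\bar R_i)\right]}.
\]
As $\eta\to0$, the bracket in the exponent tends to
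$H([K_A]_\theta)+\sum_{i\in A}(\bar r_i(\theta_i)-\bar R_i)$. If all
$\theta_i$ are trivial, this limit is positive because
$\bar R\in\mathcal{R}_{\rm key}$. Otherwise it is at least
$(L+1)\gamma-L\gamma=\gamma$, by \eqref{eq:main} and \eqref{eq:slack}. Thus
$\E\Delta^{(n)}$ is exponentially small for a small fixed $\eta$.

\noindent\underline{\it Existence of a Good Code:}\
Some code in the ensemble has $p_{\rm e}+\Delta^{(n)}$ no larger than its
mean, which is exponentially small. This completes the proof of Theorem
\ref{th:reg}.\hfill\IEEEQED

\appendices
\section{Proof of Property \ref{pr:hom}}\label{app:prop}
Write $G$ as a direct sum of cyclic groups of prime power order. Every
$d\in\mathcal{D}(G)$ divides the order of some summand, so $G^{[d]}=\Z_d$.
A nonzero subgroup has a nonzero projection on some summand, whose order
belongs to $\mathcal{D}(G)$. This proves a).

Each $\Z_d$-component of a homomorphism $\phi:G^n\to J$ has the form
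$z\mapsto\sum_{l=1}^n\chi_l(z_l)$ with $\chi_l\in\Hom(G,\Z_d)$. Such a map
sends $\theta^n$ into $\theta^{[d]}$, which proves b).

If $\phi$ is uniform, all the maps $\chi_l$ in all components are
independent and uniform. For fixed $z$, the map
$(\chi_l)_l\mapsto\sum_l\chi_l(z_l)$ is a homomorphism, so its value is
uniform on its image. That image is a subgroup of
$\langle z\rangle^{[d]}$ containing every $\chi(z_l)$, and so it equals
$\langle z\rangle^{[d]}$. Multiplying over the components proves c).

\section{Proof of Corollary \ref{cor:cyc}}\label{app:cor}
For a field of characteristic $p$, we have $\mathcal{D}(G)=\{p\}$ and
$r(\theta|w)=r(G|w)$ for every $\theta\ne\{0\}$. Taking $A=\{i\}$ and
$\theta_i=G_i$ in \eqref{eq:main} shows that $S_i\ge R_i$ is necessary.
Conversely, choose $w_i$ with $r(G_i|w_i)=R_i$. Given $A$ and $\theta$, let
$A_0=\{i\in A:\theta_i=\{0\}\}$. The first sum in \eqref{eq:main} equals
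$\sum_{i\in A\setminus A_0}R_i$. The minimum is at least
$\min\{H(X_{A_0}),H(K_{A_0})\}\ge\sum_{i\in A_0}R_i$. This proves a).

The subgroups of $G=\Z_{p^s}$ are $p^jG$ for $0\le j\le s$, and
\[
r(p^jG|w)=\sum_{l=1}^sw_{p^l}\max\{l-j,0\}\log p
\le\Bigl(1-\frac js\Bigr)r(G|w).
\]
Equality holds for all $j$ when $w$ is supported on $d=p^s$. It is
therefore optimal to take $w_i$ of this form with $r(G_i|w_i)=S_i$, which
proves b).

For one node, $H(K\bmod p^j)=j\log p\ge H(X\bmod p^j)$. The conditions in
b) become $(1-j/s)S\ge H(X\mid X\bmod p^j)$, which proves c).

\end{document}
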